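# Porosity Thresholds for Local Lipschitz-constant Functions and Maximal Subdifferentials

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Call a closed set $\beta$-porous if every ball of small radius $r$ contains a ball of radius comparable to $r/\log^\beta(1/r)$ that misses it. Let $X$ be a separable Banach space of dimension $d\le\infty$ with an equivalent $2$-smooth norm, such as a finite dimensional space or $\ell_2$. We prove that $\chi_EB_{X^*}$ is a Clarke subdifferential for some nonempty $\beta$-porous set $E$ if and only if $\beta>\max\{1/2,\,2/(d+1)\}$. For all other $\beta$, no nonzero local Lipschitz-constant function vanishes off a $\beta$-porous set. The existence statement holds in every separable Banach space. In $\ell_p$ with $1<p<2$, the threshold is $1-1/p$.

**AMS subject classification:** Primary 49J52. Secondary 26A16, 28A75, 46B20.

**Key words:** Lipschitz function, Clarke subdifferential, approximate subdifferential, local Lipschitz-constant function, porosity.

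## 1 Introduction

Let $X$ be a nonzero real Banach space with dual unit ball $B_{X^*}$. Borwein, Vanderwerff and Wang [6] proved that $k(x)B_{X^*}$ is a Clarke subdifferential whenever $k\ge0$ is upper semicontinuous (usc) and quasi lower semicontinuous. Such a $k$ is therefore a local Lipschitz-constant function. They also proved that every local Lipschitz-constant function has the weaker, measure-theoretic property of being robust usc. This property is sufficient on the line [3, 6], and they asked whether it is sufficient in general. Backus and Ng [1, Problem 1.3] ask for a characterization on Riemannian manifolds.

The closest earlier work is that of Wójcicki [10]. For a fat Cantor set $C$, he showed that $\chi_{C\times C}$ is not a local Lipschitz-constant function on $\mathbb R^2$, because $C\times C$ has a dense connected complement. Thus robust upper semicontinuity is not sufficient. He also showed that the characteristic function of $\{x:|x|\in C\}$ is a local Lipschitz-constant function.

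For $k=\chi_E$ with $E$ closed, the sufficient condition of [6] says that $E$ is the closure of its interior. We measure how far that condition can be relaxed by asking:

> How large can the holes of $E$ be, at every location and every scale, if $\chi_EB_{X^*}$ is to be a Clarke subdifferential?

We answer this for holes of radius $r/\log^\beta(1/r)$, so that smaller $\beta$ means larger holes. In a normed space of finite dimension $d$, a nonzero function $k\ge 0$ of each kind below can vanish off a $\beta$-porous set exactly in the range shown (Proposition 2.1 and Theorem 5.5).

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $k$ is robust usc | $\beta>1$ | $\beta>1/2$ | $\beta>1/d$ |
| $k$ is a local Lipschitz-constant function | $\beta>1$ | $\beta>2/3$ | $\beta>1/2$ |
| $kB_{X^*}$ is a Clarke subdifferential | $\beta>1$ | $\beta>2/3$ | $\beta>1/2$ |

The lower bounds hold however the holes are arranged. Examples depending only on one coordinate, or only on $|x|$, require $\beta>1$, so the matching constructions are not one dimensional. The threshold stops decreasing at dimension three and remains $1/2$ in $\ell_2$. It drops to $1-1/p$ in $\ell_p$ for $1<p<2$ (Theorem 6.2).

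**Notation:** $B_r(x)$ is the open ball, $d_E$ is the distance to $E$, and $|\cdot|$ is the Euclidean norm. For locally Lipschitz $f$, the number $\operatorname{Lip}_f(x)$ is the limit as $r\downarrow0$ of the Lipschitz constant of $f$ on $B_r(x)$. Put
$$S(f):=\overline{\{x:\operatorname{Lip}_f(x)\ne0\}}.$$
An open ball misses $S(f)$ exactly when $f$ is constant on it. For $d\in\{1,2,\dots,\infty\}$ put
$$q(d):=\min\{2,(d+1)/2\}.$$

**Porosity:** For $\beta>0$ and $0<r\le1$, let $h_\beta(r):=r(\log(3/r))^{-\beta}$. A closed set $E$ is *$\beta$-porous*, with constant $c\in(0,1]$, if every open ball of radius $r\le1$ contains an open ball of radius $ch_\beta(r)$ missing $E$. Apart from the constant, this is unaffected by equivalent renorming. It is preserved when $\beta$ increases.

**Robustness and smoothness:** A function $k$ on $\mathbb R^d$ is *robust usc* if $k(x)=\limsup_{y\to x,\,y\notin N}k(y)$ for every $x$ and every null set $N$. For $1<p\le2$, a norm is *$p$-smooth* if there is $K$ with
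$$\|x+y\|+\|x-y\|\le2+K\|y\|^p\quad\text{whenever }\|x\|=1.$$
The norms of $\ell_p$ and $L_p$, $1<p<\infty$, are $\min\{p,2\}$-smooth.

**Subdifferentials:** As in [6], $\partial_-f$, $\partial_af$ and $\partial_cf$ are the Dini, approximate and Clarke subdifferentials. On a separable space,
$$\partial_af(x)=\bigcap_{r>0}\overline{\partial_-f(B_r(x))}^{\,w^*},\qquad \partial_cf(x)=\overline{\operatorname{co}}^{\,w^*}\partial_af(x).$$
The graph of $\partial_af$ is norm$\times$weak\* closed.

Section 2 collects elementary tools, and section 3 proves the lower bounds. Section 4 contains the main step of the construction, in which an arbitrary Lipschitz function is given flat pieces at one scale at almost the least possible cost. Section 5 iterates this step and proves the main theorem. Section 6 treats $\ell_p$.

## 2 Properties of porous sets and flat pieces

We begin with a standard volume computation.

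**Proposition 2.1.** *There is a $\beta$-porous subset of $\mathbb R^d$ of positive measure if and only if $\beta>1/d$. This is also the exact range in which a nonzero robust usc function can vanish off a $\beta$-porous set.*

**Proof.** Write $h_n=h_\beta(2^{-n})$. Suppose $\beta d>1$. From $[0,1]^d$ delete the open balls of radius $ch_n$ centered on $2^{-n}\mathbb Z^d$, for all $n\ge0$. The remaining compact set is $\beta$-porous. The deleted volume is $O(c^d\sum_n(n+1)^{-\beta d})$, which is less than $1$ for small $c$. If $E$ is the support of Lebesgue measure restricted to the remaining set, then $\chi_E$ is robust usc.

Conversely, let $E$ be compact and $\beta$-porous with constant $c$, and put $A_n=\{ch_n/2<d_E<3ch_n/2\}$. For $x\in E$, the ball $B_{2^{-n}}(x)$ contains a point where $d_E=ch_n$. Hence $A_n\cap B_{2^{1-n}}(x)$ contains a ball of radius $ch_n/2$. A maximal disjoint family of such balls $B_{2^{1-n}}(x)$ gives
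$$\operatorname{vol}A_n\ge c'(n+1)^{-\beta d}\operatorname{vol}E.$$
The sets $A_n$ lie in a fixed bounded set, and no point belongs to more than two of them. So $E$ is null if $\beta d\le1$. The same follows for closed $E$. Finally, a robust usc function that vanishes almost everywhere is zero. $\square$

**Lemma 2.2.** *Let $\psi\in X^*$ have norm one and let $a\in\mathbb R$. Every ball $B_r(x)$ contains an open ball of radius $r/4$ missing the slab $\{|\psi-a|\le r/8\}$.*

**Proof.** By symmetry assume $\psi(x)\ge a$. Take $B_{r/4}(x+\frac34ru)$, where $\|u\|=1$ and $\psi(u)>1/2$. $\square$

The next lemma adapts McShane's extension formula [8].

**Lemma 2.3.** *Let $f$ be $1$-Lipschitz on $X$, let $0<h\le\eta$, and let $P\subset X$. Suppose $v:P\to\mathbb R$ satisfies*
$$|v-f|\le\eta\ \text{ on }P,\qquad |v(p)-v(p')|\le\|p-p'\|-2h\quad(p\ne p').\tag{1}$$
*Then there is a $1$-Lipschitz $g$ with $|g-f|\le2\eta$ that is constant on each $B_h(p)$, $p\in P$. If distinct points of $P$ are at least $3\eta$ apart, one can also arrange that $g(x)=f(x)$ whenever $f$ is constant on $B_{5\eta}(x)$.*

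**Proof.** For $P'\subset P$ define
$$g^+=\inf_{p\in P'}\big(v(p)+d_{B_h(p)}\big),\quad g^-=\sup_{p\in P'}\big(v(p)-d_{B_h(p)}\big),\quad g=\max\{g^-,\min\{f,g^+\}\},$$
with $g=f$ if $P'$ is empty. We have $g^+\ge f-2\eta$ and $g^-\le f+2\eta$. Thus $g$ is $1$-Lipschitz and $|g-f|\le2\eta$. By (1), $g^+=g^-=v(p)$ on $B_h(p)$ for $p\in P'$. Taking $P'=P$ proves the first assertion.

For the second, let $P'$ consist of those $p\in P$ for which $f$ is not constant on $B_{3\eta}(p)$. Suppose that $f$ is constant on $B_{2\eta}(x)$ and that $d_{P'}(x)\ge2\eta$. Then for $p\in P'$,
$$|f(x)-v(p)|\le\|x-p\|-\eta\le d_{B_h(p)}(x),$$
so $g(x)=f(x)$. This applies when $f$ is constant on $B_{5\eta}(x)$. It also applies to every $x\in B_h(p)$ with $p\in P\setminus P'$, so $g$ is constant on these balls too. $\square$

We also need an ordered Cantor set of the kind used by Whitney [9].

**Lemma 2.4.** *Let $m,k\ge1$ be integers and $N=2^{mk}$. There are $\sigma_0,\dots,\sigma_{N-1}\in[0,1]^m$ with*
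$$\|\sigma_i-\sigma_j\|_\infty\ge\frac1{3(k+1)}\Big(\frac{|i-j|}N\Big)^{1/m}.$$

**Proof.** Put $\rho=k/(2k+2)$. Replace the unit cube by its $2^m$ corner cubes of relative size $\rho$, and repeat for $k$ generations. Order the final cubes lexicographically and choose one point in each. If the last cube containing both $\sigma_i$ and $\sigma_j$ has generation $n<k$, then $|i-j|<N2^{-mn}$, while
$$\|\sigma_i-\sigma_j\|_\infty\ge(1-2\rho)\rho^n\ge\frac{2^{-n}}{3(k+1)}.\qquad\square$$

## 3 Lower bounds for the porosity exponent

The *slope* of $f$ on a segment $[x,y]$ is $|f(x)-f(y)|/\|x-y\|$. A nonconstant function has positive slope on arbitrarily short segments. We use the holes to pass to steeper and steeper segments. Raising the slope by subdivision is familiar from affine approximation; see [2].

**Theorem 3.1.** *Let $X$ have an equivalent $p$-smooth norm, $1<p\le2$. If $f$ is locally Lipschitz on $X$ and $S(f)$ is $(1-1/p)$-porous, then $f$ is constant.*

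**Proof.** Use the $p$-smooth norm, and let $c$ be the porosity constant. Fix $0<\kappa\le1/10$ with $2K\kappa^p\le c\kappa/2$. Let $[x,y]$ have positive slope and sufficiently small length $L$. Put
$$\Lambda=\log(3/L),\qquad r=\kappa L\Lambda^{-1/p},\qquad h=\frac{c\kappa L}{2\Lambda}.$$
Since $\log(3/r)\le2\Lambda$, the function $f$ is constant on a ball $B_h(z)$ whose center is within $r$ of the midpoint of $[x,y]$. Smoothness gives
$$\|x-z\|+\|z-y\|\le L+2K\kappa^pL/\Lambda\le L+h.$$

Remove $B_h(z)$ from $[x,z]$ and $[z,y]$. The two remaining segments have lengths in $[L/4,3L/4]$ and total length at most $L-h$. The increments of $f$ along them sum to $f(y)-f(x)$. So one of them has slope at least $1+c\kappa/(2\Lambda)$ times the original slope.

Now iterate. At step $j$ we have $\Lambda_j=O(j)$, so the slopes tend to infinity. Consecutive segments share an endpoint and the lengths decrease geometrically, so the segments converge to a point. This contradicts the Lipschitz condition near that point. $\square$

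In the plane, one line can be made to pass close to many holes. This gives a stronger bound.

**Theorem 3.2.** *If $f$ is locally Lipschitz on $\mathbb R^2$ and $S(f)$ is $(2/3)$-porous, then $f$ is constant.*

**Proof.** Use the Euclidean norm, and let $c$ be the porosity constant. Take a segment of positive slope and sufficiently small length $L$, and choose coordinates in which it is $[0,L]\times\{0\}$. Put
$$\Lambda=\log(3/L),\qquad\alpha=\frac{c}{16}\Lambda^{-2/3},\qquad n=\lceil\alpha^{-2}\rceil,\qquad s=L/n.$$
Divide $[0,L]\times[0,s]$ into $n$ squares. Since $\log(24/s)\le2\Lambda$, there is a point $z_i=(a_i,b_i)$ within $s/8$ of the center of the $i$th square such that $f$ is constant on $B_{\alpha s}(z_i)$. By averaging, some $b\in[0,s]$ satisfies $|b-b_i|\le\sqrt\alpha\,s/4$ for at least $\sqrt\alpha\,n/2$ indices $i$.

Consider the polygon with vertices $(0,0),(0,b),(L,b),(L,0)$. For each of these indices, replace the part between $(a_i-s/4,b)$ and $(a_i+s/4,b)$ by two segments meeting at $z_i$, and discard their parts in $B_{\alpha s}(z_i)$. Each replacement saves length at least
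$$\frac s2-2\Big(\frac s4\sqrt{1+\alpha}-\alpha s\Big)\ge\alpha s.$$
Every remaining segment has length at least $s/8$, and the total length is at most
$$L+2s-\alpha^{3/2}L/2\le L(1-\alpha^{3/2}/4).$$
The increments of $f$ along these segments sum to the original increment. So one of them has slope at least $1+c'/\Lambda$ times the original slope, where $c'>0$ depends only on $c$. By subdivision we may take its length in $[s/8,s/4]$.

The new segment is within distance $L$ of the old one, so iteration produces segments converging to a point. Moreover, $\Lambda_j\to\infty$ and $\Lambda_{j+1}\le\Lambda_j+C\log\Lambda_j$. Hence
$$\log\log\Lambda_{j+1}-\log\log\Lambda_j\le C/\Lambda_j,$$
and $\sum_j1/\Lambda_j=\infty$. The slopes again tend to infinity, which is a contradiction. $\square$

## 4 Flattening at one scale in Euclidean spaces

Let $f$ be $1$-Lipschitz on Euclidean $\mathbb R^d$, $d\ge2$. Define
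$$D(x,y)=|x-y|-(f(y)-f(x))\ge0,$$
$$D^+(x,T)=\min_{|z-x|=T}D(x,z),\qquad D^-(x,T)=\min_{|y-x|=T}D(y,x).$$
The functions $D^\pm$ are continuous in $x$. They are nondecreasing in $T$, because $D$ is additive along a segment. Replacing $f$ by $-f$ interchanges them.

Let $0<\lambda\le T/1000$ and $w=\sqrt{\lambda T}$. Call $x$ a *$(T,\lambda)$-point* if both $D^+(x,T)$ and $D^-(x,T)$ are at most $\lambda$. For each such $x$, fix unit vectors $u,\bar u$ for which
$$y=x-T\bar u,\quad z=x+Tu\qquad\text{satisfy}\qquad D(y,x)\le\lambda,\quad D(x,z)\le\lambda.$$
Define the cylinder
$$Q(x)=\{x+su+\sigma:\ |s|\le T/2,\ \sigma\perp u,\ |\sigma|\le w\}.$$
Primes denote the corresponding objects for a second point $x'$. Part (ii) below is an approximate form of the Lipschitz estimate for directions of transport rays; see [7].

**Lemma 4.1.** *Let $x,x'$ be $(T,\lambda)$-points.*

*(i) If $p=x+su+\sigma\in Q(x)$, then $|f(p)-f(x)-s|\le12\lambda$ and $D(y,p)+D(p,z)\le14\lambda$.*

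*(ii) $T|u-u'|\le|x-x'|+9w$.*

*(iii) Suppose $M\ge3$, $D^+(x,MT)>2500\lambda$, and $D(p,p')\le26\lambda$ for some $p\in Q(x)$, $p'\in Q(x')$. Then $|x-x'|\le2MT$ and $T|u-u'|\le100w$. Moreover, $x-x'$ is within $100Mw$ of each of the lines $\mathbb Ru$ and $\mathbb Ru'$.*

**Proof.** Since $T|u+\bar u|=|z-y|\ge2T-2\lambda$, the parallelogram law gives $T^2|u-\bar u|^2\le8\lambda T$. In particular, $T|u-\bar u|\le3w$.

(i) We have $|z-p|^2\le(T-s)^2+\lambda T$ and
$$|p-y|^2=(T+s)^2-Ts|u-\bar u|^2+2T\langle\bar u-u,\sigma\rangle+|\sigma|^2\le(T+s)^2+11\lambda T.$$
Thus $|z-p|\le T-s+\lambda$ and $|p-y|\le T+s+11\lambda$. Both assertions follow on using $f(z)\ge f(x)+T-\lambda$ and $f(y)\le f(x)-T+\lambda$.

(ii) Put $b=(z-y)/2$ and $m=(z+y)/2$. Then $|b|\le T$ and $|b-Tu|=|m-x|\le3w/2$. The vectors $z-y'$ and $z'-y$ equal $b+b'\pm(m-m')$, and their lengths sum to at least
$$f(z)-f(y')+f(z')-f(y)\ge4T-4\lambda.$$
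Therefore $|b+b'|^2+|m-m'|^2\ge(2T-2\lambda)^2$, and so
$$|b-b'|^2\le4T^2-|b+b'|^2\le|m-m'|^2+8w^2.$$
This gives (ii).

(iii) Write $z'-y=Re$ with $R\ge0$ and $|e|=1$. Put $a_1=p-y$, $a_2=p'-p$ and $a_3=z'-p'$. By (i),
$$D(y,z')+\sum_{i=1}^3\big(|a_i|-\langle a_i,e\rangle\big)=D(y,p)+D(p,p')+D(p',z')\le54\lambda.$$
Each term on the left is nonnegative, so $\big|a_i-|a_i|e\big|^2\le108\lambda|a_i|$.

The vector $a_1$ is within $4w$ of $(T+s)u$, and $|a_1|\le2T$. Hence $(T+s)|u-e|\le4w+15w+4w$. The same argument applies to $a_3$, which is within $w$ of $(T-s')u'$. We obtain
$$T|u-e|\le46w,\qquad T|u'-e|\le46w,\qquad T|\bar u-e|\le49w.\tag{2}$$

Suppose $|z'-x|\ge MT$. Then $R\ge2T$, and the identity
$$|z'-x|^2=(R-T)^2+RT|e-\bar u|^2$$
gives $|z'-x|\le R-T+49^2\lambda$. Also $f(z')-f(x)\ge R-T-54\lambda$. Thus $D(x,z')\le2500\lambda$, contrary to the hypothesis on $D^+$.

Consequently $|z'-x|<MT$, whence $|x-x'|\le2MT$ and $|R-2T|\le MT$. By (2), the vector $x'-x=Re-T\bar u-Tu'$ is within $95w$ of $(R-2T)e$. The remaining assertions follow from (2). $\square$

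The next result requires no smoothness of $f$, which allows it to be iterated.

**Proposition 4.2.** *Let $2\le d<\infty$, $q=q(d)$ and $0<\epsilon<1$. There are $C_0>1$ and $t_0\in(0,1)$ with the following property. If $0<t<t_0$, $r>0$ and $f$ is $(1-t^{q-\epsilon})$-Lipschitz on $\mathbb R^d$, then there is a $1$-Lipschitz $g$ such that:*

*(a) $|g-f|\le C_0tr$;*

*(b) $g(x)=f(x)$ whenever $f$ is constant on $B_{C_0tr}(x)$;*

*(c) every open ball of radius $C_0r$ contains an open ball of radius $t^{1+\epsilon}r$ on which $g$ is constant.*

**Proof.** By scaling take $r=1$. Constants $C,c>0$ depend only on $d$ and $\epsilon$, and $t$ is sufficiently small in terms of them.

Put $\gamma=q-1$, so $\gamma=1/2$ if $d=2$ and $\gamma=1$ otherwise. Fix an integer $J\ge(2d+3)/\epsilon$, and set
$$M=t^{-\gamma/(J+2d+2)},\qquad T_j=M^j,\qquad\lambda_j=2500^jt\quad(1\le j\le J).$$
Then
$$M^{2d+3}\le t^{-\epsilon},\qquad T_{J-1}=t^{-\gamma}M^{-2d-3}.\tag{3}$$

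*Step 1: types.* For every $x$, (3) gives
$$D^\pm(x,T_J)\ge t^{q-\epsilon}T_J\ge tM>\lambda_J.$$
Let $j\in\{0,\dots,J-1\}$ be least such that $D^+(x,T_{j+1})>\lambda_{j+1}$ or $D^-(x,T_{j+1})>\lambda_{j+1}$. Say that $x$ has type $(j,+)$ if the first inequality holds, and type $(j,-)$ otherwise. If $j\ge1$, then $x$ is a $(T_j,\lambda_j)$-point.

The types partition $\mathbb R^d$ into Borel sets. Assign to each unit lattice cube a type that occupies at least $1/(2J)$ of its volume.

Call a set $P$ *good* if it carries a function $v$ satisfying (1) with $\eta=12\lambda_J$ and $h=t/M$. We shall find at most $CM^d$ good sets whose union is within distance $3$ of every cube. Goodness is unchanged when $f$ is replaced by $-f$, so it suffices to treat the types $(j,+)$.

*Step 2: type $(0,+)$.* Choose a point of this type in each cube of this type. Using congruence classes of the lattice, divide the points into at most $CM^d$ sets, each with mutual distances at least $M=T_1$. For distinct $x,x'$ in one set, both $D(x,x')$ and $D(x',x)$ exceed $\lambda_1$. So each set is good, with $v=f$.

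*Step 3: choice of cylinders for type $(j,+)$, $j\ge1$.* Write $T=T_j$, $\lambda=\lambda_j$ and $w=\sqrt{\lambda T}$. Put
$$\ell=\lfloor\sqrt T\rfloor\ \text{ if }d=2,\qquad\ell=\lfloor T/2\rfloor\ \text{ if }d\ge3.$$
By (3),
$$w\le wT/\ell\le C\sqrt t\,T^{1/(2\gamma)}\le CM^{-d-3/2}.\tag{4}$$

Say that points $x,x'$ of type $(j,+)$ *conflict* if
$$|f(p)-f(p')|\ge|p-p'|-26\lambda\quad\text{for some }p\in Q(x),\ p'\in Q(x').$$
In that case Lemma 4.1(iii) applies to $(x,x')$ or to $(x',x)$, and its conclusions are symmetric. Let $I(x)=\{x+su:|s|\le\ell\}$.

Run through the cubes of type $(j,+)$ in a sequence. Skip a cube if its distance from $I(x')$ is at most $1$ for some previously chosen $x'$. Otherwise choose in it a point of type $(j,+)$ that conflicts with no previously chosen point.

To see that this is possible, fix a point $x_0$ of type $(j,+)$ in the cube, with direction $u_0$. Let $A$ be the set of previously chosen points that conflict with some point of this type in the cube. By Lemma 4.1(ii), (iii) and (4), each $x'\in A$ satisfies
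$$|u'-u_0|\le C/T,\qquad|x'-x_0|\le CMT,\qquad d_{\mathbb Ru_0}(x'-x_0)\le CM.$$
The region given by the last two inequalities can be covered by $CM^dT/\ell$ cells, in each of which the difference of any two points has the form $su_0+\sigma$ with $|s|\le c\ell$ and $|\sigma|\le1/2$. Here $c\le1$ is chosen so small that $c\ell|u'-u_0|\le1/2$ for all $x'\in A$.

If two points of $A$ lay in one cell, the later would be within distance $1$ of the segment $I(x')$ of the earlier. Its cube would then have been skipped. So $A$ has at most $CM^dT/\ell$ elements.

Each $x'\in A$ conflicts only with points within $100Mw$ of the line $x'+\mathbb Ru'$. These occupy volume at most $CMw$ in the cube. By (4), the total excluded volume is at most
$$CM^{d+1}wT/\ell\le CM^{-1/2}<\frac1{2J}.$$
The required point therefore exists.

*Step 4: points within the cylinders.* For each chosen $x$ there are vectors $\sigma_i\perp u$, indexed by the integers $|i|\le\ell$, such that
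$$|\sigma_i|\le w,\qquad|\sigma_i-\sigma_{i'}|^2\ge6(t/M)|i-i'|.\tag{5}$$
If $d=2$, take $\sigma_i=i\sqrt\lambda\,u^\perp$, where $u^\perp$ is a unit normal to $u$. If $d\ge3$, apply Lemma 2.4 with $m=2$ and the least $k$ for which $4^k\ge2\ell+1$. Scale the first $2\ell+1$ points by $w/2$ and place them in a plane orthogonal to $u$. Their squared distances are at least $c\lambda|i-i'|/\log^2T$, which gives (5) for small $t$.

Put $p_i=x+iu+\sigma_i\in Q(x)$ and $v(p_i)=f(x)+i$. Lemma 4.1(i) gives $|v-f|\le12\lambda$ at these points. For $i\ne i'$, (5) gives
$$|p_i-p_{i'}|\ge|i-i'|+2t/M=|v(p_i)-v(p_{i'})|+2t/M.$$
If $p,p'$ come from different chosen points, the absence of a conflict gives
$$|v(p)-v(p')|\le|f(p)-f(p')|+24\lambda<|p-p'|-2\lambda.$$
All these points therefore form a single good set. Every cube of type $(j,+)$ is within distance $1$ of some $I(x)$, and hence within distance $3$ of this set.

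*Step 5: merging the good sets.* We now have good sets $P_1,\dots,P_N$ with $N\le CM^d$. Lemma 2.3 gives $1$-Lipschitz functions $g_i$, with $|g_i-f|\le24\lambda_J$, such that $g_i$ is constant on $B_{t/M}(p)$ for each $p\in P_i$. Put $G=N^{-1}\sum_ig_i$.

Let $P$ be a maximal subset of $\bigcup_iP_i$ with mutual distances at least $1$. Every point of $\mathbb R^d$ is within $\sqrt d+4$ of $P$. For distinct $p,p'\in P$, some $g_i$ is constant on $B_{t/M}(p)$. Therefore, by (3),
$$|G(p)-G(p')|\le|p-p'|-\frac t{MN}\le|p-p'|-2t^{1+\epsilon}.$$
Apply both assertions of Lemma 2.3 to $f$ and $P$, with $v=G|_P$, $\eta=24\lambda_J$ and $h=t^{1+\epsilon}$. This gives (a)–(c) with $C_0=120\cdot2500^J+\sqrt d+5$. $\square$

## 5 Subdifferentials of the form $\chi_EB_{X^*}$ on separable spaces

**Lemma 5.1.** *If $1\le d<\infty$ and $\beta>1/q(d)$, there is a nonconstant Lipschitz function $f$ on $\mathbb R^d$ such that $S(f)$ is compact and $\beta$-porous.*

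**Proof.** For $d=1$, integrate the characteristic function of the compact set from Proposition 2.1.

Let $d\ge2$ and $q=q(d)$. Choose $\alpha>0$ and $0<\epsilon<1$ with $\alpha(q-\epsilon)>1$ and $\alpha(1+3\epsilon)<\beta$. Take $C_0,t_0$ from Proposition 4.2. For $j\ge j_0$ put
$$t_j=j^{-\alpha},\qquad r_{j_0}=1,\qquad r_{j+1}=t_j^{2\epsilon}r_j,$$
$$\eta_j=C_0t_jr_j,\qquad\rho_j=t_j^{1+\epsilon}r_j,\qquad L_j=\prod_{i\ge j}(1-t_i^{q-\epsilon}).$$
Choose $j_0$ so large that $t_j<t_0$, $t_j^{2\epsilon}\le1/2$, $L_{j_0}\ge1/2$, $\sum_j\eta_j\le1/4$, and
$$\sum_{i>j}\eta_i\le2C_0t_j^\epsilon\rho_j\le\rho_j/8.\tag{6}$$

Start with $f_{j_0}(x)=\frac12\max\{0,1-|x|\}$. Given an $L_j$-Lipschitz $f_j$, apply Proposition 4.2 to $f_j/L_{j+1}$ with parameters $t_j,r_j$. Multiply the result by $L_{j+1}$ to obtain $f_{j+1}$.

By (a), the functions converge uniformly to a $1$-Lipschitz $f$ with $f(0)\ge1/4$. By (b), if $f_i$ is constant on $B_R(x)$, then $f_{i+1}$ takes the same constant value on $B_{R-\eta_i}(x)$. Hence $f=0$ outside $B_2(0)$. By (c) and (6), every ball of radius $C_0r_j$ contains a ball of radius $\rho_j/2$ on which $f$ is constant.

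Given $0<r\le1$, choose $j>j_0$ with $C_0r_j\le r<C_0r_{j-1}$. Then $j=O(\log(3/r))$, and
$$\rho_j\ge t_j^{1+3\epsilon}r_{j-1}\ge j^{-\beta}r/C_0.$$
So $S(f)$ is $\beta$-porous. $\square$

Call a set *cylindrical* if it is invariant under translation by a closed subspace of finite codimension. Finite unions of cylindrical sets are cylindrical. The distance to a nonempty cylindrical set factors through a finite dimensional quotient, so it is weakly continuous.

**Lemma 5.2.** *Let $X$ have dimension $d\le\infty$, and let $\beta>1/q(d)$. Suppose that $\xi\in X^*$, $0<\|\xi\|<1$, and that $W$ is a weak neighborhood of $x_0$. Then there is a $1$-Lipschitz $f$ with $\xi\in\partial_-f(x_0)$ such that $S(f)$ is cylindrical, contained in $W$, and $\beta$-porous with constant $1/4$.*

**Proof.** Assume $x_0=0$, and choose $\beta'\in(1/q(d),\beta)$. Let $F\subset X^*$ be a subspace of finite dimension $n\ge\min\{d,3\}$ that contains $\xi$ and the functionals defining a basic neighborhood of $0$ inside $W$. Then $q(n)=q(d)$.

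Lemma 5.1 gives a function $\varphi$ on $\mathbb R^n$ with Lipschitz constant exactly $1$ and with $S(\varphi)$ compact and $\beta'$-porous. By Rademacher's theorem and a translation, we may assume that $\zeta=\nabla\varphi(0)$ exists and that $|\zeta|>\|\xi\|$. Choose an isomorphism $\mathbb R^n\to F$ of norm at most $1$ that sends $\zeta$ to $\xi$, by making it sufficiently small on $\zeta^\perp$. It is the adjoint of a surjection $A:X\to\mathbb R^n$.

For $\tau>0$, the function $f_\tau(x)=\tau\varphi(Ax/\tau)$ is $1$-Lipschitz and has derivative $\xi$ at $0$. Since $A$ is bounded and open, $S:=S(f_1)=A^{-1}(S(\varphi))$ is cylindrical and $\beta'$-porous, say with constant $c$. Also $S(f_\tau)=\tau S$. Every member of $F$ is bounded on $S$, so $\tau S\subset W$ for small $\tau$.

Choose a norm-one $\psi\in F$ and $R\ge1$ with $|\psi|\le R$ on $S$. Assume $8R\tau\le1$, and consider a ball of radius $r\le1$. If $r\ge8R\tau$, Lemma 2.2 gives a ball of radius $r/4$ inside it that misses $\tau S$. If $r<8R\tau$, the porosity of $S$ at scale $r/(8R\tau)$ gives such a ball of radius
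$$\tau c\,h_{\beta'}\Big(\frac r{8R\tau}\Big)\ge\frac c{8R}h_{\beta'}(r).$$
Since $\beta'<\beta$, this is at least $h_\beta(r)/4$ for all $r<8R\tau$ once $\tau$ is small. Take $f=f_\tau$. $\square$

We use the following theorem of Borwein, Moors and Wang [4], in the form given in [6, Proposition 4.3]. A weak\* cusco is a weak\* upper semicontinuous map with nonempty weak\* compact convex values.

**Proposition 5.3.** *Let $\Omega$ be a weak\* cusco from a separable Banach space $X$ into $X^*$. Let $\mathcal X_\Omega$ be the space of locally Lipschitz $g$ with $\partial_cg\subset\Omega$, under the complete metric $\min\{1,\sup|g-g'|\}$. For each $f\in\mathcal X_\Omega$, the set of $g\in\mathcal X_\Omega$ with $\partial_af\subset\partial_ag$ everywhere is residual.*

**Theorem 5.4.** *Let $X$ be a separable Banach space of dimension $d\le\infty$, and let $\beta>1/q(d)$. There are a nonempty $\beta$-porous set $E$ and a Lipschitz function $g$ with*
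$$\partial_ag(x)=\partial_cg(x)=\chi_E(x)B_{X^*}\quad\text{for all }x\in X.$$

**Proof.** Put $\omega=h_\beta/4$, and fix a norm-one $\psi\in X^*$. Let $\Xi\subset\{0<\|\xi\|<1\}$ be countable and weak\* dense in $B_{X^*}$. Let $(U_k,\xi_k)_{k\ge1}$ list, infinitely often, every pair formed by a member of a countable base for $X$ and a member of $\Xi$.

We choose functions $f_k$ from Lemma 5.2, and write $E_k=S(f_k)$ and $F_k=E_0\cup\dots\cup E_k$. Take any $f_0$ from that lemma, and set $s_0=1$.

At step $k\ge1$, the set $F_{k-1}$ is nonempty, closed, nowhere dense and cylindrical. Put $\delta_k=\omega(s_{k-1})/16$. Choose $x_k$ with $0<d_{F_{k-1}}(x_k)<\delta_k$, taking $x_k\in U_k$ if $U_k$ meets $F_{k-1}$. Set $s_k=d_{F_{k-1}}(x_k)/3$. Obtain $f_k$ by applying Lemma 5.2 to $\xi_k$, $x_k$ and the weakly open set
$$W_k=\{x:\ 2s_k<d_{F_{k-1}}(x)<\delta_k,\ \ |\psi(x-x_k)|<\omega(s_k)/8\}.$$

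Let $E$ be the closure of $\bigcup_kE_k$. We have $s_k\downarrow0$ and $\delta_{k+1}\le\delta_k/2$. Hence
$$d_{F_k}\le2\delta_{k+1}=\omega(s_k)/8\quad\text{on }E.\tag{7}$$

Consider a ball of radius $r\le1$, and choose $k$ with $s_k<r\le s_{k-1}$. The sets $E_0,\dots,E_{k-1}$ have mutual distances at least $2s_{k-1}$, so the ball meets at most one of them. It therefore contains a ball of radius $\omega(r)$ missing $F_{k-1}$. By Lemma 2.2, that ball contains one of radius $\omega(r)/4$ missing $F_k$. By (7), the concentric ball of radius $\omega(r)/8$ misses $E$. Thus $E$ is $\beta$-porous.

The map $\Omega=\chi_EB_{X^*}$ is a weak\* cusco, and every $f_k$ belongs to $\mathcal X_\Omega$. Proposition 5.3 and Baire's theorem give $g\in\mathcal X_\Omega$ with $\xi_k\in\partial_ag(x_k)$ for all $k\ge1$.

Let $x\in E$ and $\xi\in\Xi$. Every basic neighborhood of $x$ meets $F_{k-1}$ for all large $k$, so it contains some $x_k$ with $\xi_k=\xi$. Closedness of the graph gives $\xi\in\partial_ag(x)$, and then $B_{X^*}\subset\partial_ag(x)$. Since $\emptyset\ne\partial_ag\subset\partial_cg\subset\Omega$ everywhere, the three maps coincide. $\square$

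**Theorem 5.5.** *Let $X$ be a separable Banach space of dimension $d\le\infty$ with an equivalent $2$-smooth norm. For $\beta>0$, the following are equivalent:*

*(i) $\beta>\max\{1/2,\,2/(d+1)\}$;*

*(ii) for some nonempty $\beta$-porous $E$, the map $\chi_EB_{X^*}$ is both the Clarke and the approximate subdifferential of a Lipschitz function;*

*(iii) $kB_{X^*}$ is a Clarke subdifferential for some nonzero $k\ge0$ vanishing off a $\beta$-porous set;*

*(iv) some nonzero local Lipschitz-constant function vanishes off a $\beta$-porous set.*

**Proof.** Theorem 5.4 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. A function with the subdifferential in (iii) is nonconstant, and it is locally constant off the porous set. This gives (iv).

Under (iv), there is a nonconstant locally Lipschitz $f$ with $S(f)$ $\beta$-porous. If $d=1$, then $S(f)$ has positive measure, so $\beta>1$ by Proposition 2.1. If $d=2$, Theorem 3.2 gives $\beta>2/3$. If $d\ge3$, Theorem 3.1 gives $\beta>1/2$. $\square$

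Combining this with Proposition 2.1 quantifies the gap in the question of [6].

**Corollary 5.6.** *Let $2\le d<\infty$ and $1/d<\beta\le1/q(d)$. Some nonempty $\beta$-porous set in $\mathbb R^d$ has a robust usc characteristic function. However, for every norm on $\mathbb R^d$, no nonzero local Lipschitz-constant function vanishes off any $\beta$-porous set.*

## 6 The threshold in $\ell_p$

We now show that Theorem 3.1 is sharp for each $p<2$. In particular, the smoothness hypothesis in Theorem 5.5 cannot be omitted. Let $\pi_n$ be the projection of $\ell_p$ onto its first $n$ coordinates.

**Lemma 6.1.** *Let $1<p<2$. Proposition 4.2 holds on $\ell_p$, with $q=p/(p-1)$, for functions $f$ that depend on finitely many coordinates. The resulting $g$ also depends on finitely many coordinates.*

**Proof.** Take $r=1$, and regard $f$ as a function on $\ell_p^n$. Fix an integer $m\ge q$, and let $k$ be least with $N=2^{mk}\ge4t^{1-q}$. Take the points $\sigma_i$ of Lemma 2.4, with indices read modulo $N$. Let $Z$ be a maximal subset of $\ell_p^n$ with mutual distances at least $4$. Put
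$$P=\{(z,y):z\in Z,\ y\in\sigma_{\lfloor f(z)\rfloor}+2\mathbb Z^m\}\subset\ell_p^{n+m},\qquad v(z,y)=f(z).$$
Distinct points of $P$ are at least $2$ apart, and every point of $\ell_p^{n+m}$ is within $4+m$ of $P$.

For distinct $(z,y),(z',y')\in P$, write $s=\|z-z'\|$ and
$$\Delta=(s^p+\|y-y'\|^p)^{1/p}-|f(z)-f(z')|.$$
If $z=z'$ or $|f(z)-f(z')|\le s-t$, then $\Delta\ge t$.

Otherwise the Lipschitz bound on $f$ gives $4\le s\le t^{1-q}\le N/4$. The integers $\lfloor f(z)\rfloor$ and $\lfloor f(z')\rfloor$ then differ by an amount between $s/2$ and $2s\le N/2$. Their residues differ by at least $s/2$, so
$$\|y-y'\|\ge\tau:=\frac1{3(k+1)}\Big(\frac s{2N}\Big)^{1/q}.$$
Since $\tau\le s$, $p/q=p-1$ and $(p-1)(q-1)=1$, we obtain
$$\Delta\ge(2^{1/p}-1)\tau^ps^{1-p}\ge\frac{c_p\,t}{\log^p(1/t)}.$$

Thus $\Delta\ge2t^{1+\epsilon}$ in all cases once $t$ is small, independently of $n$. Apply Lemma 2.3 in $\ell_p^{n+m}$ with $\eta=t$ and $h=t^{1+\epsilon}$, and compose the result with $\pi_{n+m}$. $\square$

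**Theorem 6.2.** *For $X=\ell_p$ with $1<p<2$, each of conditions (ii)–(iv) of Theorem 5.5 is equivalent to $\beta>1-1/p$.*

**Proof.** The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) hold as before, and (iv) implies $\beta>1-1/p$ by Theorem 3.1.

Suppose $\beta>1-1/p=1/q$. Run the iteration of Lemma 5.1 using Lemma 6.1, starting from $f_{j_0}(x)=x_1/2$, with one additional operation at each step. Let $(U_j)$ list a countable base of open balls, each infinitely often. After forming $f_{j+1}$, choose $n\ge j$ such that it depends only on the first $n$ coordinates. If there is a point $z_j\in U_j\cap S(f_{j+1})$, replace $f_{j+1}$ by
$$x\mapsto\min\big\{f_{j+1}(x),\ f_{j+1}(z_j)+L_{j+1}\big(\|\pi_n(x-z_j)\|-\rho_j/4\big)\big\}.\tag{8}$$
This inserts a cone, as in the proof of [6, Theorem 3.1].

The replacement is $L_{j+1}$-Lipschitz and changes values by at most $\rho_j/4$. It does not change the value at $x$ if the old function is constant on $B_{\rho_j/4}(x)$. Indeed, in that case $\|\pi_n(x-z_j)\|\ge\rho_j/4$, and the old values at $x$ and $z_j$ differ by at most $L_{j+1}(\|\pi_n(x-z_j)\|-\rho_j/4)$.

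Since $\rho_i\le\eta_i$, the total error after step $j$ is at most twice the sum in (6). The flat balls created at step $j$ therefore retain radius at least $\rho_j/2$. The limit $f$ is $1$-Lipschitz and nonconstant, and $E=S(f)$ is $\beta$-porous.

Let $U$ be a basic ball meeting $E$, and let $\xi\in X^*$ be finitely supported with $\|\xi\|<1$. As $f$ is nonconstant on $U$, the replacement (8) is made for all large $j$ with $U_j=U$. On the closed ball of radius $\rho_j/8$ about $z_j$, the minimum in (8) equals its second entry. For large $j$ we have $\|\xi\|\le L_{j+1}$ and $\xi=\xi\circ\pi_n$. Hence, for the new $f_{j+1}$, the function $f_{j+1}-\xi$ attains its minimum over this ball at $z_j$.

By (6), $\sup|f-f_{j+1}|=o(\rho_j)$. So $z_j$ minimizes $f-\xi$ over the ball up to an error $o(\rho_j)$. The Borwein–Preiss principle [5] says that, on a space with a smooth norm, a point minimizing a lower semicontinuous function to within less than $\delta$ lies within distance $\lambda$ of a point having a Dini subgradient of norm at most $2\delta/\lambda$. Taking $\lambda=\rho_j/16$, we obtain $x_j$ and $\xi_j\in\partial_-f(x_j)$ with $\|x_j-z_j\|\to0$ and $\|\xi_j-\xi\|\to0$.

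Since $U$ was arbitrary, $\xi\in\partial_af(x)$ for every $x\in E$. Such functionals $\xi$ are dense in $B_{X^*}$. As $f$ is $1$-Lipschitz and locally constant off $E$, it follows that $\partial_af=\partial_cf=\chi_EB_{X^*}$. $\square$

We have not determined the threshold for a general Banach space.

**Question.** Let $X$ be separable, infinite dimensional and superreflexive, and let $p_X$ be the supremum of those $p\le2$ for which $X$ has an equivalent $p$-smooth norm. Is the threshold always $1-1/p_X$?
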